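# Irrevocable Augmentation in Single-Sink Networks: A Constant Competitive Ratio under Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the flow on an arc can never be reduced, successive augmentations may end far below the maximum flow. We ask how much of this loss is unavoidable when the demand is not known in advance. A directed network with integral capacities and one sink is given, together with the number of requests. Each request offers one unit of flow at some node and has a nonnegative weight. On arrival it must be rejected or sent to the sink along a path that is never changed. For a uniformly random arrival order, we give a randomized polynomial time algorithm whose expected weight is at least an absolute constant times the offline optimum. The constant is very small, but it does not depend on the network, the capacities or the weights. For an adversarial order we show that a polynomial loss is unavoidable, even with unit capacities and unit weights.

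**Key words:** Maximal flow, Uncontrollable flow, Online routing, Secretary problem, Gammoid, Stable matching

## 1. Introduction

An augmenting path algorithm corrects its earlier choices by reducing arc flows. Iri [11] initiated the study of flows that cannot be controlled in this way. Shi and Yamamoto [18] and Shigeno, Takahashi and Yamamoto [19] measured the resulting inefficiency by the minimum value of a maximal flow, which is the outcome of the *worst* way of augmentation. This paper is about the *best* way. The question is trivial when the demand is known, so we let the demand appear one unit at a time.

Let $(V,t,E,c)$ be a directed network with sink $t$ and positive integral capacities $c_h$. Let $X$ be a set of $m$ *requests*. Request $x$ has a node $\nu(x)\neq t$ and a weight $w(x)\ge0$. Only the network and $m$ are known beforehand. The problem of irrevocable augmentation is

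$$(IA)\qquad\left|\begin{array}{ll}\text{maximize}&\text{the total weight of the accepted requests}\\ \text{subject to}&\text{each }x\text{ is, on arrival, rejected or given a }\nu(x)\text{–}t\text{ path for good,}\\ &\text{each arc }h\text{ lies on at most }c_h\text{ of these paths.}\end{array}\right.$$

We write OPT for the optimum value when $X$ is known.

The natural rule fails even for unit weights. Take unit arcs $u_iv_i$ for $i\le m$ and $v_iu_{i+1}$ for $i<m$. Join each $v_i$ to $t$ by a private path of length $3(m-i)+1$, and put one request at each $u_i$. Then $\mathrm{OPT}=m$, while a single path through all the arcs $u_iv_i$ is already a maximal flow. If every request takes a shortest available path, a request is accepted only when its index is the smallest so far. In random order this happens about $\ln m$ times.

The purpose of this paper is to prove that, **when the requests arrive in uniformly random order, a constant fraction of OPT can be obtained in expectation on every such network** (Theorem 5.4).

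Constant ratios are known for bipartite matching [12, 13, 15]. For general networks, the guarantees known to us depend on the capacities or on the paths.

- Awerbuch, Azar and Plotkin [1] obtain a logarithmic ratio for unit weights in any order, provided that the capacities are at least logarithmic.
- In random order, Kesselheim et al. [14] obtain the fraction $\Omega(d^{-1/(b-1)})$ when paths have at most $d$ arcs and capacities are at least $b\ge2$. Like [1], this allows many sinks.
- For disjoint paths to a common set of sinks, Soto, Turkieltaub and Verdugo [21] obtain a ratio of order $\mu$, where $\mu$ bounds the number of paths of a disjoint system that one further path can meet. In the example above this number is $m$.

The sets of requests that can be routed form a matroid, called a gammoid. The recent solutions of the matroid secretary conjecture [3, 10, 20] therefore select a routable set of weight $\Omega(\mathrm{OPT})$. They do not fix the paths, and this is the difficulty of $(IA)$: with unit weights, the selection alone is solved exactly by the greedy rule. Related work assumes prior information. Chen et al. [5] route a constant fraction of a known demand on a forest, and Lavastida et al. [16] route fractionally with predictions learned from other instances. To our knowledge, no constant ratio for $(IA)$ in random order was known, even for unit weights.

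Section 2 collects preliminaries. Section 3 constructs disjoint routes that lead unseen requests to prepared paths. Section 4 removes the crossings between these routes and paths. Section 5 combines different weights and proves the main theorem. Section 6 treats adversarial order, and Section 7 concludes.

## 2. Preliminaries on Linked Families

We replace each arc $h$ by $\min\{c_h,m\}$ parallel arcs, so that paths have to be arc-disjoint. We give the arrivals the *labels* $1,\dots,m$ according to an independent random permutation. Conditionally on the labels, the arrival order is still uniform, and we regard the labels as fixed.

A *route* of $x$ is a walk from $\nu(x)$ without repeated arcs. Two walks *meet* if they share an arc. In a set of requests with routes, a request is *isolated* if its route meets no other. We freely add dummy loops to the network. A route that ends at $t$ becomes a path when its loops and cycles are deleted.

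Let $\Delta^+(W)$ be the set of arcs leaving $W\subseteq V$. For $z\in R^V_+$ put

$$\rho(z)=\min\{\,|\Delta^+(W)|+z(V\setminus W)\mid W\subseteq V\setminus\{t\}\,\}.\tag{2.1}$$

This function is concave and nondecreasing. We identify a finite family $B$ of nodes with its vector of multiplicities, and a set of requests with the family of its nodes. By the max-flow min-cut theorem, $\rho(B)$ is the largest number of members of $B$ that can be joined to $t$ by arc-disjoint paths. We call $B$ *linked* if $\rho(B)=|B|$. The linked subfamilies of a family form a matroid with rank function $\rho$; see [17]. Let

$$Z(B)=\{\,v\in V\mid\rho(B+v)=\rho(B)\,\}.$$

**Lemma 2.1.** *(i) $t\notin Z(B)$, and $Z(B)\subseteq Z(B')$ whenever $B\subseteq B'$.*

*(ii) $|\Delta^+(Z(B))|\le\rho(B)$.*

*(iii) Every node outside $Z(B)$ has a path to $t$ that avoids $Z(B)$.*

*Proof.* Monotonicity is that of the matroid closure. A node lies in $Z(B)$ if and only if it lies in some minimizer of (2.1) for $z=B$. By submodularity the minimizers are closed under union. Hence $Z(B)$ is the largest minimizer, which gives (i) and (ii).

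Let $W\supseteq Z(B)$ consist of the nodes that have no path to $t$ avoiding $Z(B)$. Then $\Delta^+(W)\subseteq\Delta^+(Z(B))$. So $W$ is a minimizer and $W=Z(B)$. □

The next lemma gives simple forms of the correlation gap [4] and of decoupling [7]. A random node may be *void*. In that case it is omitted from families, and its law is a vector in $R^V_+$ of total mass at most one.

**Lemma 2.2.** *Let $B$ be the family of the random nodes $v_1,\dots,v_k$.*

*(i) If the $v_j$ are independent with laws $z_j$, then $\rho(\sum_jz_j)\le2\,\mathbf E\rho(B)$.*

*(ii) Suppose that the $v_j$ are adapted to a filtration and that $B$ is always linked. Let $z_j$ be the conditional law of $v_j$ given the past. Then $\mathbf E|B|\le2\,\mathbf E\rho(\sum_jz_j)$.*

*Proof.* (i) Taking $W=Z(B)$ in (2.1), we obtain

$$\rho\Big(\sum_jz_j\Big)\le\rho(B)+\sum_jz_j\big(V\setminus Z(B-v_j)\big).$$

The $j$th summand has expectation $\Pr[\rho(B-v_j)<\rho(B)]$. At most $\rho(B)$ indices satisfy this inequality.

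(ii) Draw $v'_j$ from $z_j$ with fresh randomness. Let $B'_j=(v'_1,\dots,v'_{j-1})$ and $B'=B'_{k+1}$. Given the past and $B'_j$, the nodes $v_j$ and $v'_j$ have the same law. Hence

$$\sum_j\Pr[v_j\in V\setminus Z(B'_j)]=\sum_j\Pr[v'_j\in V\setminus Z(B'_j)]=\mathbf E\rho(B').$$

The other members of $B$ lie in $Z(B')$. Since $B$ is linked, their number is at most $|\Delta^+(Z(B'))|\le\rho(B')$. Thus $\mathbf E|B|\le2\,\mathbf E\rho(B')$. Given the original process, $B'$ has mean $\sum_jz_j$, and concavity completes the proof. □

## 3. Wires and Junctions

A *wire* is a path to $t$ preceded by a dummy loop of its own. In this section we build arc-disjoint wires from observed requests, and give unseen requests routes that end with the loop of a wire. Many of these routes will be isolated. For the moment, routes may cross wires.

Let $U$ be a set of requests and let $M$ be a multiple of $2^{11}$. The lemmas of this section assume

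$$|U|\le M\quad\text{and}\quad\rho(U)\ge M/64.\tag{3.1}$$

Put

$$k=M/2^{11},\qquad\gamma=2^{-21},\qquad p=\gamma/128,\qquad\varepsilon=\gamma p/2048.$$

Each member of $U$ independently joins the *pool* $A$ with probability $1/2$. Otherwise it joins $A_1$, $A_2$, $A_3$ or $D$ with probabilities $p$, $p$, $1-2p-\varepsilon$ and $\varepsilon$. The set $D$ plays the part of the unseen requests. If $|A|>M$, we produce no routes.

GAP SELECTION PROCEDURE

⟨⟨Initialization⟩⟩ Set $B=\emptyset$.

⟨⟨Step $j$⟩⟩ for $j=1,\dots,k$

⟨$j1$⟩ Let $Z_j=Z(B)$. By a fixed rule choose an in-tree rooted at $t$ that spans $V\setminus Z_j$. Order the requests located outside $Z_j$ by a depth-first preorder of their nodes, breaking ties by label.

⟨$j2$⟩ A *gap* is a pair $(a,a')$ of consecutive pool members in this order. Its *junction* is the lowest common ancestor of $\nu(a)$ and $\nu(a')$. A request $u$ strictly between $a$ and $a'$ *lies in* the gap. Let $P_j(u)$ be the tree path from $\nu(u)$ to the junction.

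⟨$j3$⟩ Select at most one gap, each with probability $1/M$. If a gap is selected, add its junction $b_j$ to $B$ and create a dummy loop $\ell_j$ at $b_j$.

The in-tree exists by Lemma 2.1. The requests of each subtree form an interval of the order, so $P_j(u)$ is well defined. Since $b_j\notin Z_j$, the family $B$ stays linked. We call $u$ *lone at step $j$* if it is the only member of $U$ that lies in its gap.

**Lemma 3.1.** *For each $j$, an arc lies on $P_j(u)$ for at most two lone requests $u$.*

*Proof.* Let the arc leave $v$. Then $u$ is in the subtree of $v$, and one end of its gap is not. So $u$ is the first or the last request of that subtree. □

**Lemma 3.2.** *Call step $j$ good if the selected gap contains a lone request $u_j$ that lies in no earlier selected gap. The expected number of good steps is at least $\gamma M$.*

*Proof.* We may implement ⟨$j3$⟩ by drawing at most one request of $U$, each with probability $1/M$, and selecting the gap that begins there, if any.

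We expose pool membership only as it is needed. First we expose the drawn request. If it is a pool member outside $Z_j$, we expose its successors up to the next pool member. One step exposes at most three new requests in expectation. The history determines the next order, and the unexposed memberships remain independent fair coins.

By (2.1) and Lemma 2.1, at least $M/64-(j-1)$ requests are located outside $Z_j$. So the expected number of triples of consecutive unexposed requests is at least

$$M/64-(j-1)-2-9(j-1)\ge M/128.$$

For each triple, with probability $1/(8M)$ its first member is drawn and exactly its first and last members are in the pool. The step is then good. Thus each step is good with probability at least $2^{-10}$, and $2^{-10}k=\gamma M$. □

Paths chosen at different steps may meet. We deal with this by marking arcs, in the manner of Wilson's algorithm [22]. The *stem* of a walk is its longest initial segment without marked arcs. To *lay* a walk is to mark its stem, which is then called a *branch*. Branches are pairwise arc-disjoint.

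JUNCTION PROCEDURE

⟨⟨Initialization⟩⟩ Run the Gap Selection Procedure. If $u$ lies in a selected gap, let $J(u)$ be the first step at which it does, and let $Q(u)$ be $P_{J(u)}(u)$ followed by $\ell_{J(u)}$. Order these requests by $J$, and then by label. In this order lay $Q(u)$ for those in $A_1$. Then follow Plan I or Plan II, each with probability $1/2$.

⟨⟨Plan I⟩⟩ Join $B$ to $t$ by arc-disjoint wires beginning with the loops $\ell_j$. Give $u\in D$ the route $Q(u)$ if it is defined and meets no branch of an earlier request.

⟨⟨Plan II⟩⟩

⟨1⟩ Each $y\in A_2\cup A_3\cup D$ draws $j(y)$ uniformly from $\{1,\dots,k\}$. Let $P(y)=P_{j(y)}(y)$, or the empty path if this is undefined. Keeping the existing marks, lay the paths of $A_2$ in uniformly random order.

⟨2⟩ The *hit* of $y\in A_3\cup D$ is the first marked arc of $P(y)$, if any. For each branch, list the requests that hit it from its end towards its beginning, breaking ties by label.

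⟨3⟩ Scan the lists one after another. Call a member of $A_3$ *wired* if the tail of its hit forms a linked family with those of the previously wired requests. Join these tails to $t$ by arc-disjoint wires with new loops.

⟨4⟩ Suppose that the nearest member $y'$ of $A_3$ preceding $y\in D$ in its list is wired. The route of $y$ follows its stem, then the branch up to the tail of the hit of $y'$, and then the loop of the wire of $y'$.

Let $F_j$ be the set of arcs marked in the initialization by requests with $J(u)<j$. Let $g_1$ be the expected number of good steps for which $P_j(u_j)$ avoids $F_j$, and let $g_2$ be the expected number of the other good steps. Plan I succeeds if $g_1$ is large. If $g_2$ is large, the paths of unselected gaps must often meet branches too, and Plan II exploits this.

**Lemma 3.3.** *Under Plan I the expected number of isolated requests is at least $\varepsilon g_1-2\varepsilon^2M/p$.*

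*Proof.* Fix the pool and the selected gaps. For a good step, $Q(u_j)$ avoids the earlier branches if and only if $P_j(u_j)$ avoids $F_j$. This does not depend on the set that $u_j$ joins. Hence at least $\varepsilon g_1$ routes are given in expectation.

Fix $u$ and scan its predecessors in order, exposing the set that each one joins. Call a predecessor *dangerous* if its stem, when its turn comes, meets $Q(u)$. This is known before its set is exposed. If $u$ receives a route, no dangerous request is in $A_1$, and every earlier route that meets $Q(u)$ belongs to a dangerous member of $D$.

The expected number of dangerous members of $D$ before the first dangerous member of $A_1$ is at most $\varepsilon/p$. So at most $\varepsilon^2M/p$ pairs of routes meet in expectation. □

**Lemma 3.4.** *Under Plan II the expected number of wires is at least $g_2/16$.*

*Proof.* Condition on $A$, $A_1$ and $A_2$. Let $L_j$ consist of the requests $u\in A_3\cup D$ that are lone at step $j$ and for which $P_j(u)$ contains an arc of $F_j$. This set is determined by the selections before step $j$.

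Let $v_j=b_j$ if the selected gap contains a member of $L_j$, and let $v_j$ be void otherwise. The sum $z$ of the conditional laws of the $v_j$ puts mass $1/M$ at the end of $P_j(u)$ for every pair $(j,u)$ with $u\in L_j$. Unconditionally, the expected number of nonvoid $v_j$ is at least $(1-2p)g_2\ge g_2/2$. Lemma 2.2(ii) gives $\mathbf E\rho(z)\ge g_2/4$.

Move the mass of each pair $(j,u)$ back to the tail of the first arc of $P_j(u)$ that is marked after ⟨1⟩, and call the result $z'$. If a mass moves from $V\setminus W$ into $W$, its path contains an arc of $\Delta^+(W)$. By Lemma 3.1,

$$z(V\setminus W)\le z'(V\setminus W)+\frac{2k}{M}|\Delta^+(W)|.$$

Since $2k\le M$, we obtain $\rho(z)\le2\rho(z')$.

Now condition also on the selections and the marks. The members $u$ of $A_3\cup D$ behave independently, and for each $j$ the probability that $u\in A_3$ and $j(u)=j$ is at least $1/(2k)\ge1/M$. So the tails of the hits of $A_3$ are independent random nodes whose laws sum to at least $z'$. The number of wires is their rank. By Lemma 2.2(i), its expectation is at least $\mathbf E\rho(z')/2\ge g_2/16$. □

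**Lemma 3.5.** *Under Plan II, after ⟨1⟩, the expected number of members of $D$ whose stem meets the stem of another member of $D$ is at most $8\varepsilon^2M/p$.*

*Proof.* Fix the initialization, the set $Y=A_2\cup A_3\cup D$ and all the paths $P(\cdot)$. Fix $y\in Y$, condition on $y\notin A_2$, and let $n=|Y|-1$. We may assume $n\ge1$. The laid requests are the first $H$ of a random permutation of $Y-y$, where $H$ is an independent binomial variable with parameters $n$ and $p/(1-p)\ge p$.

After $h$ layings, let $N_h$ be the set of unlaid members of $Y-y$ whose stem meets that of $y$. Stems only shrink, so $N_{h+1}\subseteq N_h$. Order $N_h$ by the first common arc along the stem of $y$. Laying a member of $N_h$ removes it and all later members. Hence $\alpha_h=\mathbf E|N_h|$ satisfies

$$\alpha_{h+1}\le\alpha_h-\frac{\mathbf E(|N_h|^2)}{2n}\le\alpha_h-\frac{\alpha_h^2}{2n}.$$

Thus $1/\alpha_h$ grows by at least $1/(2n)$ at each laying, and $\alpha_h\le2n/(h+2)$. Since $\mathbf E[1/(H+1)]\le1/((n+1)p)$, we get $\mathbf E|N_H|\le2/p$.

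Finally, each unlaid request is in $D$ independently with probability $\varepsilon'=\varepsilon/(1-2p)\le2\varepsilon$. Summing over $y$ proves the lemma. □

**Theorem 3.6.** *Under (3.1), the Junction Procedure yields at least $\eta_1M$ isolated requests in expectation, where $\eta_1=\varepsilon\gamma/512$.*

*Proof.* By Lemma 3.2, $g_1+g_2\ge\gamma M$. If $g_1\ge\gamma M/2$, Lemma 3.3 shows that Plan I yields at least $2\eta_1M$.

Suppose that $g_2\ge\gamma M/2$, and consider Plan II. There are at most $2pM$ branches in expectation. So the expected number of wired requests that are not last in their list is at least

$$\gamma M/32-2pM=\gamma M/64.$$

Expose the division into $A_3$ and $D$ in the order of the scan. After such a wired request, with probability at least $\varepsilon'(1-\varepsilon')\ge\varepsilon/2$, the next request is in $D$ and the one after it, if any, is not. Exactly one route then leads to this wire.

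Routes that lead to different wires use disjoint parts of the branches, and stems contain no marked arc. So a route that is alone at its wire is isolated unless its stem meets another stem. By Lemma 3.5, Plan II yields at least $\varepsilon\gamma M/128-8\varepsilon^2M/p=2\eta_1M$. □

## 4. Cutoff Technique

A route should enter the first wire that it meets. However, a single wire might then intercept all the routes, so we open only a final part of each wire. Splicing two path systems by a stable matching is a known idea [6], and Lemma 4.2 adapts the lattice, rural hospitals and rotation arguments for stable matchings [9].

What we need in addition is that cutoffs fitted to observed routes work for unseen ones, however often routes and wires cross. This will follow from part (iii) of the lemma by sample compression [8]. For use in Section 5 we treat trees as well as wires.

**Definition 4.1.** A *tree* is a list $e_1,\dots,e_l$ of distinct arcs. Its *root* $e_1$ enters $t$. Every other arc has a designated successor, which is earlier in the list and begins at its head. A *forest* $\Phi$ is a family of arc-disjoint trees. A wire is a tree whose last listed arc is its loop.

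The *slots* of a tree are the pairs $(e_i,a)$ with $a\in\{1,\dots,m\}$, ordered lexicographically by $(i,a)$. A *cutoff vector* $\theta$ opens the first $\theta_\tau$ slots of each tree $\tau$. An arc or a tree is *fully open* if all its slots are open.

A request with label $a$ *enters* at the first arc $e$ of its route for which $(e,a)$ is open, if there is one. For a set $S$ of requests with routes, the *load* of $\tau$ is the number of members of $S$ that enter $\tau$. For an integer $K\ge1$, the vector $\theta$ is *$K$-feasible* for $S$ if every tree is fully open or has load at least $K$.

Closing slots of other trees never decreases the load of $\tau$. We use this repeatedly.

**Lemma 4.2.** *(i) There is a componentwise least $K$-feasible vector $\theta(S,K)$. It is computable in polynomial time, and its loads are at most $K$.*

*(ii) Every $K$-feasible vector with loads at most $K$ has the same loads as $\theta(S,K)$.*

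*(iii) There is a set $S_0\subseteq S$ with $|S_0|\le|S|/K$ such that $\theta(S,K)=\theta(S_0,1)$.*

*Proof.* (i) Opening all slots is feasible. By the remark above, the componentwise minimum of two feasible vectors is feasible. To compute the least one, start from zero and repeatedly open one more slot of a tree that violates the condition. By the same remark, this never passes a feasible vector. If a load exceeded $K$, the last open slot of that tree could be closed.

(ii) Let $\tilde\theta$ be such a vector, so that $\theta=\theta(S,K)\le\tilde\theta$. A tree that is not fully open under $\theta$ has load $K$. A tree that is fully open under $\theta$ keeps all the requests it has under $\tilde\theta$. Thus every load under $\theta$ is at least that under $\tilde\theta$. On the other hand, a request that enters under $\theta$ also enters under $\tilde\theta$. So the loads are equal.

(iii) Let $\theta=\theta(S,K)$, and let $\mathcal J$ be the set of trees that are not fully open. Then $|\mathcal J|\le|S|/K$. For $\tau\in\mathcal J$, some $x_\tau\in S$ enters at the last open slot of $\tau$, since otherwise that slot could be closed. Put $S_0=\{x_\tau\mid\tau\in\mathcal J\}$.

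For $S_0$, the vector $\theta$ has load one on $\mathcal J$ and zero elsewhere, and it is $1$-feasible. By (ii), $\theta'=\theta(S_0,1)\le\theta$ has the same loads. In particular, the trees outside $\mathcal J$ are fully open under $\theta'$.

Suppose that $\mathcal J'=\{\tau\mid\theta'_\tau<\theta_\tau\}$ is nonempty. For $\tau\in\mathcal J\setminus\mathcal J'$, the request $x_\tau$ still enters $\tau$ under $\theta'$. Hence for $\tau\in\mathcal J'$ the request $x_\tau$ enters a tree of $\mathcal J'$ under $\theta'$. Its first $\theta$-open slot is closed under $\theta'$, so its route has a second $\theta$-open slot with its label. Let $\pi(\tau)$ be the tree of this second slot. If $\pi(\tau)\notin\mathcal J'$, then $x_\tau$ would enter there under $\theta'$. So $\pi$ maps $\mathcal J'$ into itself and has a cycle.

Starting from $\theta$, close the last open slot of each tree $\tau$ on this cycle. Each such $x_\tau$ moves to $\pi(\tau)$, and no other member of $S$ is affected. All loads are unchanged, which contradicts the minimality of $\theta$. □

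**Lemma 4.3.** *Let $\tau$ be a tree, possibly empty, that has load zero under $\theta(S,K)$. Append to it some arcs outside the forest. Suppose that no member of $S$ traverses an appended arc before entering, or anywhere if it does not enter. Then the new least vector fully opens the enlarged tree and agrees with $\theta(S,K)$ on all other trees.*

*Proof.* The vector just described has the same entries as $\theta(S,K)$. So it is feasible with loads at most $K$. By Lemma 4.2(ii), the new least vector $\theta^+$ has load zero on the enlarged tree and therefore opens it fully. Deleting the appended slots from $\theta^+$ gives a feasible vector for the old forest. Hence on the other trees $\theta^+$ is both at most and at least $\theta(S,K)$. □

CUTOFF PROCEDURE

The input is a forest, an integer $K$, and a set $D$ of requests with routes $R(x)$.

⟨1⟩ Put each member of $D$ into $S$ independently with probability $1/2$. Compute $\theta(S,K)$.

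⟨2⟩ If $x\in D$ enters a tree, its *completed route* $R^*(x)$ follows $R(x)$ through the entry arc and then the successors through the root. If $x$ does not enter and $R(x)$ ends at $t$, let $R^*(x)=R(x)$. Otherwise $x$ has no completed route.

⟨3⟩ Put each member of $D\setminus S$ that has a completed route into $D'$ independently with probability $1/(4K^2)$. Output $D'$ with the completed routes.

Let $R^\circ(x)$ be the part of $R(x)$ up to and including the entry arc, or all of $R(x)$ if $x$ does not enter. The arcs of $R^*(x)$ after $R^\circ(x)$ are fully open, while the only arc of $R^\circ(x)$ that can be fully open is the entry arc. In particular, $R^*(x)$ repeats no arc.

**Theorem 4.4.** *For every $\eta\in(0,1)$ there are $K$, $M_0$ and $\eta'\in(0,1)$ with the following property. Let $M\ge M_0$. Let the input be random, independent of the coins of the procedure, with $|D|\le M$. Suppose that every route ends at $t$ or ends with the last listed arc of a tree. If the input has at least $\eta M$ isolated requests in expectation, then the output has at least $\eta'M$.*

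*Proof.* Choose $K\ge48/\eta$ so large that $(eK)^{2/K}\le2^{\eta/16}$. With probability at least $\eta/2$, the set $G$ of isolated requests has at least $\eta M/2$ members. Fix such an input.

Divide the requests with completed routes into *groups*. Those that enter the same tree form one group, and the others are singletons. A group contains at most $K$ members of $S$. At most $M/K$ trees are not fully open, and the routes of $G$ have distinct last arcs. So at most $M/K$ members of $G$ have no completed route.

Let $x\in G$ and $y\ne x$. Since $R^\circ(x)$ and $R^\circ(y)$ are disjoint, a common arc of $R^*(x)$ and $R^*(y)$ is fully open and belongs to a tree that both enter. Hence $R^*(x)$ meets only completed routes of its own group.

Suppose that $|G\cap S|\ge\eta M/6$ and that at most $M/K^2$ groups intersect $G\setminus S$. Let $S_1$ contain one member of each of these groups, and take $S_0$ from Lemma 4.2(iii). Let $H(S_0,S_1)$ be the set of members of $G$ that belong, under $\theta(S_0,1)$, to a group disjoint from $S_1$. Then

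$$H(S_0,S_1)\subseteq S\quad\text{and}\quad|H(S_0,S_1)|\ge|G\cap S|-M/K-K|S_1|\ge\eta M/8.$$

The set $H(S_0,S_1)$ is determined by two subsets of $D$ of size at most $M/K$. There are at most $(eK)^{2M/K}\le2^{\eta M/16}$ such pairs. A fixed set of size at least $\eta M/8$ is contained in $S$ with probability at most $2^{-\eta M/8}$. So the supposed event has probability at most $2^{-\eta M/16}$.

By Chebyshev's inequality, $\Pr[|G\cap S|<\eta M/6]\le18/(\eta M)$. Thus, for large $M_0$, more than $M/K^2$ groups intersect $G\setminus S$ with probability at least $1/2$.

At most $M/(2K^2)$ groups have more than $2K^2$ members. We therefore find at least $M/(2K^2)$ members of $G\setminus S$ whose completed routes each meet at most $2K^2$ others. Each of them is output and isolated with probability at least $1/(8K^2)$. Hence $\eta'=\eta/(64K^4)$ suffices. □

## 5. Irrevocable Augmentation Problem

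Apply Theorem 4.4 to $\eta_1$ to obtain $K_1$ and $\eta_2$, and apply it to $\eta_2$ to obtain $K_2$ and $\eta_3$. Let $\delta=\min\{2^{-7},\eta_3/4\}$. Let $\Lambda$ be a power of two that is at least $2^{11}$, at least $16/(\delta\eta_3)$, and at least both values of $M_0$. Put $M_i=8\Lambda^i$.

We break ties between weights by label. The algorithm first filters the requests against a sample, as in Korula and Pál [15], and divides the survivors into levels. Low levels contain heavy requests. Each level receives routes of its own, and the levels are then merged from the lightest to the heaviest.

ALGORITHM FOR $(IA)$

⟨⟨Initialization⟩⟩ Put each request into $X_0$ independently with probability $1/2$. Let $X_0(x)$ be the set of members of $X_0$ heavier than $x$, and let $r(x)=\rho(X_0(x))$. Call $x$ *live* if $\nu(x)\notin Z(X_0(x))$. The *level* of a live request $x\notin X_0$ is the least $i\ge1$ with $r(x)<\Lambda^i$. Let $U_i$ be the set of requests of level $i$, and let $L$ be the least positive integer with $\Lambda^L>m$.

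⟨⟨Separate routes⟩⟩ For each $i\le L$, independently, apply the Junction Procedure to $U_i$ with $M=M_i$. Apply the Cutoff Procedure with $K_1$ to the resulting wires and routes. Call the output $D_i$, and denote its routes by $R(x)$. They all end at $t$.

⟨⟨Merging⟩⟩ Let $\Phi_{L+1}$ be the empty forest. For $i=L,\dots,1$:

⟨$i1$⟩ Apply the Cutoff Procedure with $K_2$ to $\Phi_{i+1}$ and $D_i$. Let $S_i$ be its sample and $D'_i$ its output. Every $x\in D_i$ gets a completed route $R^*(x)$.

⟨$i2$⟩ Put each member of $D'_i$ independently into $T_i$ with probability $\delta$, and into $C_i$ otherwise.

⟨$i3$⟩ To form $\Phi_i$, keep the fully open arcs of $\Phi_{i+1}$. Then *attach* each $y\in C_i$ whose completed route meets that of no other member of $C_i$. This means that the initial segment of $R^*(y)$ formed by its arcs that are not fully open is appended, in reverse order, to the tree containing the rest of $R^*(y)$. If there is no rest, the segment becomes a new tree.

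⟨⟨Acceptance⟩⟩ Call $x\in T_i$ *admissible* if $R^*(x)$ meets no completed route of $C_i$ or of $\bigcup_{l<i}(S_l\cup C_l)$. Accept an arriving admissible request along $R^*(x)$ unless this meets a route already accepted. Reject all other requests.

Note that $\Phi_i$ is a forest. The requests attached at one level belong to different trees, because their completed routes contain the roots.

The algorithm can be run online. Imagine that every request tosses in advance all the coins that assign it to the various sets, whether or not they are used. Call it *late* if its coins lead towards a set $T_i$ at every division. Requests are late independently with a fixed probability $\sigma>0$.

To generate this distribution, draw a binomial number with parameters $m$ and $\sigma$, and declare that many final arrivals late. Give the earlier arrivals coins conditioned on not being late. Because the arrival order is uniform, all coins have the required joint law.

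All gaps, branches, wires, cutoffs and forests are computed from requests that are not late. The level, route and admissibility of a late request depend only on these data, on the request itself and on its private random numbers. So every decision can be made on arrival, in polynomial time.

Let $o_1,o_2,\dots,o_{\rho(X)}$ be the greedy basis of $X$, heaviest first. Its weight is OPT. Fix a level $i$ with $4\Lambda^i\le\rho(X)$, and write $n=\Lambda^i$, $M=M_i$ and $N=M/\Lambda$.

**Lemma 5.1.** *With probability at least $1/2$ over $X_0$, the set $U_i$ satisfies (3.1), all its members have weight at least $w(o_{4n})$, and $\sum_{l<i}|U_l|\le N$.*

*Proof.* Scan $X$ from the heaviest request down. Liveness is known before membership in $X_0$ is exposed, and $r(x)$ is the number of live members of $X_0$ seen before $x$. So for every integer $a$, the expected number of live $x\notin X_0$ with $r(x)<a$ is at most $a$. By Markov's inequality, each of the bounds $|U_i|\le M$ and $\sum_{l<i}|U_l|\le N$ fails with probability at most $1/8$.

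By Chebyshev's inequality, the following all hold except with probability $17/n\le1/4$:

- at least $n/8$ of $o_1,\dots,o_{n/2}$ are in $X_0$;
- at least $n/8$ of $o_{n/2+1},\dots,o_n$ are not in $X_0$;
- at least $n$ of $o_1,\dots,o_{4n}$ are in $X_0$.

Every $o_j$ is live and has $r(o_j)<j$. By the first two statements, $U_i$ therefore contains at least $n/8=M/64$ members of the basis. By the third, a request lighter than $o_{4n}$ has $r(x)\ge n$ and is not in $U_i$. □

We condition on such an $X_0$. Let $Y$ be the set of requests that are isolated in $D'_i$ with respect to completed routes. The forest $\Phi_{i+1}$ is independent of the coins of level $i$. So Theorem 3.6 and two applications of Theorem 4.4 give

$$\mathbf E|Y\cap T_i|\ge\delta\eta_3M.\tag{5.1}$$

It remains to bound the interference from other levels.

**Lemma 5.2.** *The expected number of $y\in Y$ for which $R^*(y)$ meets a completed route of $\bigcup_{l<i}D_l$ is at most $3N+1$.*

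*Proof.* Let $I=\bigcup_{l<i}D_l$, so that $|I|\le N$. Fix $Y$, its completed routes, and the routes $R(z)$ for $z\in I$. None of these depends on the division of $D'_i$ into $T_i$ and $C_i$. Let $Y^\circ$ be the random set of those $y\in Y$ for which $R^*(y)$ meets $R^\circ(z)$ for some $z\in I$.

We first show that $|Y^\circ\cap C_i|\le N$. Every $y\in Y\cap C_i$ is attached, and the routes $R^*(y)$ lie in distinct trees of $\Phi_i$. A tree that no member of $I$ enters stays fully open at all lower levels, so no $R^\circ(z)$ meets it. At most $N$ trees are entered by members of $I$, which proves the bound.

Scan the segments $R^\circ(z)$ in a fixed order of $I$, and list the members of $Y$ as they are first met. Each segment is an initial segment of a fixed route. So the first $j$ listed requests are determined by the numbers of them contributed by the individual segments. This leaves at most $2^{j+N}$ possible sets. A fixed set of $j$ requests has at most $N$ members in $C_i$ with probability at most $2^j\delta^{j-N}$. For $j>2N$ we obtain

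$$\Pr[|Y^\circ|\ge j]\le2^{2j+N}\delta^{j-N}\le2^{5j/2}\delta^{j/2}\le2^{-j}.$$

Hence $\mathbf E|Y^\circ|\le2N+1$.

Finally, let $z\in I$. The arcs of $R^*(z)$ that lie on no $R^\circ(z')$ with $z'\in I$ all belong to a single tree of $\Phi_i$. A request $y\in Y$ meets no other completed route of $C_i$. So if $R^*(y)$ meets this tree, it contains its root. At most one member of $Y$ does so. This accounts for at most $N$ further requests. □

**Lemma 5.3.** *The expected number of $x\in T_i$ for which $R^*(x)$ meets the completed route of an admissible request of a higher level is at most $2\delta^2M$.*

*Proof.* Fix all random choices except the divisions of $D'_l$ into $T_l$ and $C_l$ for $l>i$. This fixes the sets $D'_l$, since all members of $D_l$ have completed routes. Fix $x\in T_i$. Call an outcome $\omega$ of the divisions *bad* if $R^*(x)$ meets $R^*(y)$ for some admissible $y\in T_l$ with $l>i$.

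For a bad $\omega$, choose such a $y$, and let $\omega'$ be obtained by moving $y$ to $C_l$. We show that $y$ can be recovered from $\omega'$.

The completed routes of level $l$ are the same in both outcomes. Since $y$ is admissible in $\omega$, it is attached in $\omega'$, and the other attachments at level $l$ are unaffected. Thus the two versions of $\Phi_l$ differ only by a segment $\beta$ appended to a tree $\tau$. Either $\beta$ or $\tau$ may be empty. If $\tau$ is nonempty, its root lies on $R^*(y)$.

Consider the levels $l'=l-1,\dots,i$ in turn. By admissibility, in $\omega$ no completed route of $S_{l'}\cup C_{l'}$ meets $\beta$ or enters $\tau$. By Lemma 4.3, the tree is fully open in both outcomes, and the cutoffs of all other trees agree. Consequently the completed routes of $C_{l'}$ agree, and none of these requests is attached to that tree. So the forests continue to differ only by $\beta$.

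In $\omega$, the route $R^*(x)$ meets $\beta$ or $\tau$. Since $\beta$ is disjoint from the forest in $\omega$, either $x$ traverses an arc of $\beta$ before any entry, or $x$ enters $\tau$. In both cases $x$ enters the enlarged tree in $\omega'$. Therefore, in $\omega'$, the request $y$ is the last one attached above level $i$ to the tree that $x$ enters.

It follows that $\omega\mapsto\omega'$ is injective. Since $\Pr[\omega]=\frac{\delta}{1-\delta}\Pr[\omega']$, the bad outcomes have total probability at most $2\delta$. The lemma follows from $\mathbf E|T_i|\le\delta M$. □

**Theorem 5.4.** *There are an absolute constant $\kappa>0$ and a randomized polynomial time online algorithm for $(IA)$ with the following property. For every directed network with one sink and integral capacities, and every set of unit requests with nonnegative weights arriving in uniformly random order, the expected accepted weight is at least $\kappa\cdot\mathrm{OPT}$. The algorithm knows the network and the number of requests, and uses the weights only through comparisons.*

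*Proof.* A member of $Y\cap T_i$ that is counted in neither Lemma 5.2 nor Lemma 5.3 is admissible and meets no other admissible request. It is therefore accepted. By (5.1), the conditional expected number of accepted requests of level $i$ is at least

$$\delta\eta_3M-(3N+1)-2\delta^2M\ge\delta\eta_3M/4.$$

By Lemma 5.1, the expected weight accepted at level $i$ is at least $\delta\eta_3\Lambda^iw(o_{4\Lambda^i})$.

Run the above algorithm with probability $1/2$. Otherwise use the following secretary rule, ignoring requests that have no path to $t$. Observe a binomial number of arrivals with parameters $m$ and $1/2$, and accept the first later request that is heavier than all those observed. This rule accepts $o_1$ with probability at least $1/4$.

The expected weight is thus at least

$$\frac18\,w(o_1)+\frac{\delta\eta_3}{2}\sum_i\Lambda^iw(o_{4\Lambda^i}),$$

where $i\ge1$ ranges over the levels with $4\Lambda^i\le\rho(X)$. On the other hand,

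$$\mathrm{OPT}\le4\Lambda\,w(o_1)+\sum_i4\Lambda^{i+1}w(o_{4\Lambda^i}).$$

Hence $\kappa=\delta\eta_3/(8\Lambda)$ suffices. □

## 6. Adversarial Order

For requests with different sinks, polynomial lower bounds are due to Bartal, Fiat and Leonardi [2]. The following binary search construction shows that Theorem 5.4 needs its assumption on the order although there is only one sink.

**Theorem 6.1.** *There are arbitrarily large acyclic networks with unit capacities on which every randomized online algorithm has expected value at most $|V|^{-1/72}\,\mathrm{OPT}$ for some fixed sequence of requests of weight one.*

*Proof.* Take a grid with $64^d$ rows and $(2^{64}-1)^d$ columns, directed downwards and to the right. Join the right end of each row to $t$. Split each grid node into two nodes joined by a unit arc. Then $|V|\le2^{72d}$.

Requests appear at the tops of distinct columns. Any $64^d$ of them can be routed: send the leftmost along the lowest row, the next along the row above, and so on. Conversely, disjoint paths cannot cross, so a request further left must leave by a lower row.

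We define a random sequence of depth $d$. Depth zero is one request in one column. For depth $d\ge1$, divide the columns into $2^{64}-1$ equal blocks, and regard them as the nodes of a complete binary search tree. Follow a uniformly random path from the root to a leaf. In each of its $64$ blocks, issue an independent sequence of depth $d-1$. This gives $64^d$ requests.

Let $C=(1-2^{-1/2})^{-1}<4$. Suppose that a deterministic algorithm assigns rows, in the required order, from an interval of $s$ rows. We claim that the number $N$ of accepted requests satisfies

$$\mathbf EN\le C^d\sqrt s\,\Pr[N>0].$$

This is clear for $d=0$. For $d\ge1$, let $N_j$ be the number accepted in the $j$th block, and let $s_j$ be the size of the interval of rows still allowed for that block. Define $s_{65}$ by one more random choice of side.

If $N_j=0$, then $s_{j+1}=s_j$. If $N_j>0$, the intervals left on the two sides have total size at most $s_j$. The conditional expectation of $\sqrt{s_{j+1}}$ is then at most $\sqrt{s_j/2}$. Together with the induction hypothesis, this gives

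$$\mathbf EN\le C^{d-1}\sum_j\mathbf E\big[\sqrt{s_j}\,\mathbf 1_{N_j>0}\big]\le C^d\,\mathbf E\big[\sqrt{s_1}-\sqrt{s_{65}}\big]\le C^d\sqrt s\,\Pr[N>0].$$

For $s=64^d$ we get $\mathbf EN\le32^d=2^{-d}\,\mathrm{OPT}$. Averaging over the random choices of an algorithm gives the theorem. □

## 7. Conclusions

The minimum maximal flow shows that a network can be used very inefficiently when flow cannot be reduced. We have shown that, for unit requests in random order and a single sink, a suitable way of augmentation limits this loss to a constant factor without any prior knowledge of where the requests will appear. The usual transformations extend Theorem 5.4 to node capacities, to undirected networks, to a set of interchangeable sinks, and to a single source with arriving destinations.

We made no attempt to optimize the constant, and a simple rule with a practical guarantee remains to be found. Our proof also does not cover requests of unequal sizes or networks that are revealed only as the requests arrive.
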